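# Moment Fitting Needs Sketches of Size k²d: Optimal Approximation Factors for Compressive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well compressive clustering approximates the optimal risk as a function of the sketch size $m$. The known guarantees for $k$ clusters in dimension $d$ require $m$ of the order of $k^2d$, and the quadratic dependence is usually attributed to the proofs. We show that the least-squares estimator itself requires it. For $k$-medians, every sketch with the restricted isometry property has an approximation factor of at least $ck\sqrt{d/m}$, even on well-separated clusters of equal weight. We prove a matching upper bound, up to logarithms and the radius of the domain. For arbitrary feature maps, and for both $k$-means and $k$-medians, a polylogarithmic factor over constrained sets of centers requires size $k^2d$ up to logarithms.

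## 1 Introduction

Compressive clustering (Keriven et al., 2017) replaces a data distribution on $\mathbb R^d$ by $m$ generalized moments. It returns the centers of the mixture of $k$ Diracs that best fits these moments in the least-squares sense.

Gribonval, Blanchard, Keriven and Traonmilin (2021), henceforth [GBKT], gave the first guarantees for this estimator. They prove a restricted isometry property (RIP) for random Fourier moments when $m\gtrsim k^2d$, up to logarithms. For $k$-medians, their risk bound amounts to an approximation factor of order $\sqrt k\,R$, where $R$ is the radius of the search domain in units of the kernel width. They suggest that the bias bound can be sharpened (their Section 3.1) and that size $kd$ should suffice (Section 3.4), and they ask for lower bounds (Section 7). Belhadji and Gribonval (2024) showed that the existing proof schemes for the RIP cannot avoid the factor $k^2$, which leaves open what the estimator needs.

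We show that the two suggested improvements exclude each other.

For **sketches with the RIP**, the best approximation factor for $k$-medians is
$$1+k\sqrt{d/m},$$
up to logarithms and the factor $R$. At the sketch size of [GBKT], the factor $\sqrt k$ can thus be removed. At size $kd$ it is present for every such sketch. For random Fourier moments it appears on a data distribution fixed before the frequencies are drawn.

For **arbitrary feature maps**, with no regularity or isometry assumption, an approximation factor $\alpha\le ck^{1/3}$ over constrained sets of centers requires
$$m\ \ge\ \frac{c\,k^2d}{\alpha^6\log k}$$
when $d\ge C\log k$. This holds for $k$-means as well as $k$-medians.

To our knowledge, no lower bound growing faster than $k$ was known for this estimator. The closest ideas come from sparse recovery. The quantity behind our first lower bound is a continuous analogue of the exact recovery coefficient of Tropp (2004). Rauhut (2008) proved obstructions of a similar kind for greedy methods with random matrices. We use the trace argument of Welch (1974) and a rank bound of Alon (2009).

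Section 2 recalls the setting and Section 3 states the results. The lower bounds are established in Sections 4 and 5, and the upper bound in Section 6. Estimates for random sketches are in the appendices.

## 2 Overview of compressive clustering

Throughout, $k\ge2$ and $c,C$ denote positive universal constants. Lengths are measured in units of the scale parameter $s$ of [GBKT]. We set $\varepsilon=4\sqrt{\log(ek)}$ and write $B_R$ for the centered ball of radius $R\ge\varepsilon$. We identify $\mathbb C^m$ with the Euclidean space $\mathbb R^{2m}$.

### 2.1 The estimator and its approximation factor

A hypothesis is a nonempty set $h$ of at most $k$ centers. Its risk is
$$\mathcal R_p(\pi,h)=\int\operatorname{dist}(x,h)^p\,d\pi(x),$$
with $p=1$ for $k$-medians and $p=2$ for $k$-means. For $Z\subseteq B_R$ and $q\le k$, let $\mathcal H(Z,q)$ be the class of $2\varepsilon$-separated hypotheses with at most $q$ centers, all in $Z$. Put $\mathcal H=\mathcal H(B_R,k)$.

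A feature map $\Phi:\mathbb R^d\to\mathbb C^m$ defines the sketch $\mathcal A\pi=\int\Phi\,d\pi$. An *estimate* over a class is any $\hat h$ in that class minimizing the proxy
$$\min\{\|\mathcal A\pi-\mathcal A\tau\|:\ \tau\text{ a probability measure on }h\}.$$
The distribution $\pi$ may be the empirical distribution of a data set.

**Definition 2.1.** The *approximation factor* $\alpha(\Phi)$ is the least $\alpha$ such that
$$\mathcal R_1(\pi,\hat h)\le\alpha\,\mathcal R_1(\pi,h)$$
for every $\pi$ on $B_R$, every class $\mathcal H(Z,q)$, every estimate $\hat h$ over it, and every $4\varepsilon$-separated $h$ in it.

### 2.2 Known guarantees

Let $\kappa(x,y)=e^{-|x-y|^2/2}$. Extend it bilinearly to signed measures, and put $\|\mu\|_\kappa^2=\kappa(\mu,\mu)$. We say that $\Phi$ has the *RIP* if
$$\tfrac12\|\tau-\tau'\|_\kappa^2\le\|\mathcal A\tau-\mathcal A\tau'\|^2\le\tfrac32\|\tau-\tau'\|_\kappa^2 \tag{1}$$
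for all probability measures $\tau,\tau'$ supported on hypotheses of $\mathcal H$. Applied to single Diracs in $B_R$, this gives
$$\|\Phi(x)-\Phi(y)\|\le\min\big(\sqrt3,\sqrt{3/2}\,|x-y|\big),\qquad \|\Phi(x)-\Phi(y)\|\ge0.6\ \text{ if }|x-y|\ge1. \tag{2}$$

Up to normalization, the *Fourier sketch* of [GBKT] is
$$\Phi(x)=m^{-1/2}\Big(\sqrt{\varrho(\omega_l)}\,e^{\mathrm i\,\omega_l\cdot x}\Big)_{l\le m},\qquad \varrho(\omega)=\frac{4+2/d}{(1+|\omega|^2/d)^2}\le6 .$$
The $\omega_l$ are independent, and their density is the standard Gaussian density divided by $\varrho$.

Theorem 3.1 of [GBKT] gives the RIP with high probability when $m\ge Ck^2d\log(kdR)\log^2(ek)$. Its risk bound holds for every subclass of $\mathcal H$. Together with their Lemma 3.2, it yields $\alpha(\Phi)\le C\sqrt k\,R$.

**Dipoles.** Following [GBKT], a dipole is a measure $\nu=w'\delta_{x'}-w\delta_x$ with $w,w'\ge0$ and $|x-x'|\le\varepsilon$. Two dipoles are separated if the endpoints of one are at distance at least $\varepsilon$ from those of the other. By their Theorem 6.11 and the first step of its proof, any family of at most $2k$ pairwise separated dipoles satisfies
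$$|\kappa(\nu_l,\nu_{l'})|\le\tfrac1k\|\nu_l\|_\kappa\|\nu_{l'}\|_\kappa\ \ (l\ne l'),\qquad \tfrac14\sum\|\nu_l\|_\kappa^2\le\Big\|\sum\nu_l\Big\|_\kappa^2\le\tfrac74\sum\|\nu_l\|_\kappa^2 . \tag{3}$$
Since $\|\nu\|_\kappa^2=(w-w')^2+2ww'(1-\kappa(x,x'))$, we also have
$$|w-w'|+\min(w,w')\min(1,|x-x'|)\le2\|\nu\|_\kappa . \tag{4}$$
Consequently,
$$\Big|\int F\,d\nu\Big|\le4\|\nu\|_\kappa\,\max_{[x,x']}\max(|F|,|\nabla F|). \tag{5}$$

## 3 Approximation factor and sketch size

### 3.1 Improved guarantees

Let $\hat\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$. For $\Phi$ of class $C^p$, define the kernel error
$$\gamma_p=\max_{0\le i\le p,\ 0\le j\le1}\ \sup_{x,y\in B_R}\big\|\nabla_x^i\nabla_y^j(\hat\kappa-\kappa)(x,y)\big\|,$$
where the norm is the operator norm of a multilinear form.

**Theorem 3.1.** *Let $p\in\{1,2\}$ and let $\Phi\in C^p$ have the RIP. Let $\pi$ be a distribution on $B_R$, let $\hat h$ be an estimate over $\mathcal H(Z,q)$, and let $h\in\mathcal H(Z,q)$ be $4\varepsilon$-separated. If $p=2$, assume that each center of $h$ whose Voronoi cell has positive mass is the mean of that cell. Then*
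$$\mathcal R_p(\pi,\hat h)\le C\,R^p\,(1+k\gamma_p)\,\mathcal R_p(\pi,h).$$
*If $p=1$ and every cell of positive mass has mass greater than $14\,\mathcal R_1(\pi,h)$, the factor $R$ can be omitted.*

The condition for $p=2$ holds when $h$ is an unconstrained $k$-means optimum.

**Proposition 3.2.** *Let $L=d\log(kdR)$.*

1. *With probability at least $1-e^{-L}$, the Fourier sketch satisfies, for $p=1,2$,*
$$\gamma_p\le C\big(1/k+\sqrt{L/m}+L^{(p+1)/2}/m\big).$$
2. *For every $m\ge CkL$ there is a smooth feature map of size $m$ with the RIP and $\gamma_1\le C(1/k+\sqrt{L/m})$.*

At the size required in [GBKT], the Fourier sketch therefore has $\alpha(\Phi)\le CR$. For $k$-means the factor in Theorem 3.1 is then $CR^2$, provided also $m\ge kL^{3/2}$.

### 3.2 Lower bounds on well-separated data

Let $X=\{x_1,\dots,x_k\}$ be a $4\varepsilon$-separated set in the interior of $B_R$, and let $y\notin X$. Consider
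$$\pi_\eta=\bar\tau+\eta(\delta_y-\delta_{x_1}),\qquad\bar\tau=\frac1k\sum_j\delta_{x_j}.$$
These data consist of $k$ point clusters of nearly equal weight and one light outlier.

For small $\eta$, the set $X$ is the unconstrained $k$-medians optimum. Indeed, a better hypothesis would need a center near each $x_j$. Moving these centers by distances $t_j$ costs at least $(1/k-\eta)\sum t_j$ and saves at most $\eta\max t_j$. Define
$$\alpha(\Phi;X,y)=\liminf_{\eta\to0}\ \inf_{\hat h}\ \frac{\mathcal R_1(\pi_\eta,\hat h)}{\mathcal R_1(\pi_\eta,X)}\ \ge1,$$
where the infimum is over all estimates over $\mathcal H$.

**Theorem 3.3.** *Let $d\ge2$ and $R\ge C\varepsilon k^{5/(d-1)}$. For every $\Phi:\mathbb R^d\to\mathbb C^m$ with the RIP there are $X$ and $y\in B_R$ as above with*
$$\alpha(\Phi)\ge\alpha(\Phi;X,y)\ge c\,k\sqrt{d/m}.$$

When $d\ge\log k$, the condition on the radius is just $R\ge C'\varepsilon$. For the Fourier sketch, the RIP need not be assumed and the configuration can be fixed in advance.

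**Theorem 3.4.** *Fix $X$ as above and $y$ with $|y-x_1|=1$. If $m\ge Ckd\log(kd)$, then with probability at least $0.9$ the Fourier sketch satisfies*
$$\alpha(\Phi;X,y)\ge c\,k\sqrt{d/m}.$$

Both bounds on $\alpha(\Phi;X,y)$ hold, with the same proofs, for any class containing $\mathcal H$. In particular, dropping the separation constraint from the optimization does not help.

The mechanism is as follows. The fitted mixture cannot represent the outlier, so it reduces the residual by moving every center slightly. Each displacement costs about $\sqrt{d/m}$ times the optimal risk, and $k$-medians adds up these $k$ costs. For $k$-means these displacements are of second order, so the two theorems are specific to $k$-medians.

### 3.3 Role of the restricted isometry property

One might hope to avoid the obstruction with another kernel, with hashing, or with discontinuous features. The next result covers all of these, for guarantees that hold over constrained classes as in [GBKT].

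**Theorem 3.5.** *Let $W\subseteq B_R$ consist of $N\ge k^2$ points with pairwise distances in $[D,2D]$, where $D\ge4\varepsilon$. Let $\Phi:W\to\mathbb C^m$ be any map, let $p\in\{1,2\}$, and let $1\le\alpha\le ck^{1/3}$. Suppose that for all $Z\subseteq W$, all $q\le k$ and all $\pi$ on $W$, every estimate over $\mathcal H(Z,q)$ satisfies*
$$\mathcal R_p(\pi,\hat h)\le\alpha\min_{h\in\mathcal H(Z,q)}\mathcal R_p(\pi,h).$$
*Then*
$$m\ge\frac{c\,k^2\log N}{\alpha^6\log k}.$$

The ball $B_R$ contains $e^{cd}$ points with pairwise distances in $[R,2R]$. Combining the results above gives the following.

**Corollary 3.6.** *Let $k$ be large, $d\ge C\log k$ and $R=C\varepsilon$.*

1. *For $m\ge C'kd\log(kd)$, the infimum of $\alpha(\Phi)$ over maps of size $m$ with the RIP is $1+k\sqrt{d/m}$, up to a factor $O(\log(kd))$.*
2. *Among all feature maps, the least size achieving $\alpha(\Phi)\le C'\sqrt{\log k}$ lies between $ck^2d/\log^4k$ and $C'k^2d\log(kd)$.*

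**Remark 3.7.** The obstruction lies in the least-squares decoder. In the setting of Theorem 3.5, $O(k\log N)$ linear measurements determine $\pi$ in $\ell^1$ up to a constant times the mass outside its $k$ heaviest atoms (Cohen et al., 2009). Selecting the $q$ heaviest estimated points of $Z$ then gives a constant factor. Indyk and Price (2011) relate such guarantees to $k$-medians.

## 4 Establishing the lower bound under the RIP

### 4.1 Linearizing the estimator

Suppose that $\Phi$ is differentiable at the points of $X$. For $\sigma=(u_j,v_j)_{j\le k}\in(\mathbb R\times\mathbb R^d)^k$, put
$$J\sigma=\sum_j\big(u_j\Phi(x_j)+\nabla\Phi(x_j)v_j\big),\qquad|\sigma|^2=\sum_j(u_j^2+|v_j|^2).$$
Call $\sigma$ *balanced* if $\sum u_j=0$. For balanced $\sigma$, the mixture
$$\tau_\eta(\sigma)=\sum_j(1/k+\eta u_j)\,\delta_{x_j+\eta kv_j}$$
satisfies $\mathcal A\tau_\eta(\sigma)=\mathcal A\bar\tau+\eta J\sigma+o(\eta)$, uniformly for bounded $\sigma$.

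The $j$th dipole of $\tau_\eta(\sigma)-\bar\tau$ has squared norm $\eta^2(u_j^2+|v_j|^2)+o(\eta^2)$. Hence (1) and (3) imply
$$\tfrac18|\sigma|^2\le\|J\sigma\|^2\le\tfrac{21}8|\sigma|^2\qquad\text{for balanced }\sigma. \tag{6}$$

The following lemma does not assume the RIP.

**Lemma 4.1.** *Suppose that $J$ is injective on balanced vectors. Let $\sigma^\star=(u^\star_j,v^\star_j)_j$ be the balanced minimizer of $\|J\sigma-(\Phi(y)-\Phi(x_1))\|$. Then*
$$\alpha(\Phi;X,y)\ge\frac{\sum_j|v_j^\star|}{|y-x_1|}.$$

*Proof.* We have $\mathcal R_1(\pi_\eta,X)\le\eta|y-x_1|$. It suffices to consider sequences $\eta\to0$ and estimates of risk $O(\eta)$. Such an estimate has one center within $O(\eta)$ of each $x_j$. Its fitted mixture is therefore $\hat\tau=\tau_\eta(\sigma^\eta)$, with $\sigma^\eta$ balanced and $v^\eta$ bounded.

Comparison with $\bar\tau$ gives $\|\mathcal A\hat\tau-\mathcal A\bar\tau\|\le2\|\mathcal A\pi_\eta-\mathcal A\bar\tau\|=O(\eta)$. Also $\mathcal A\hat\tau-\mathcal A\bar\tau=\eta\sum u_j^\eta\Phi(x_j)+O(\eta)$. By injectivity, $u^\eta$ is bounded.

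Comparison with $\tau_\eta(\sigma^\star)$ now shows that every limit point of $\sigma^\eta$ solves the linear least-squares problem. Thus $\sigma^\eta\to\sigma^\star$. Finally, $\mathcal R_1(\pi_\eta,\hat h)\ge(1/k-\eta)\sum_j\eta k|v_j^\eta|$. ∎

### 4.2 Proof of Theorem 3.3

We find a residual that correlates with the gradients of $\Phi$ at many places. We then put the clusters near one level set of the correlation function, so that the fitted weights cannot absorb the residual.

**Step 1: normalization.** By (2) and Rademacher's theorem, there is a centered sphere $S$ of radius $R_0\in(R/2,R)$ such that $\Phi$ is differentiable at almost every point of $S$. Give $S$ its uniform probability measure. From $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$ we get the following comparison.

($*$) If $2t\le T\le R_0$, the measure of the intersection of $S$ with a ball of radius $t$ centered on $S$ is at most $(4t/T)^{d-1}$ times the measure of a cap of geodesic radius $T$.

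In particular, balls of radius $4\varepsilon$ centered on $S$ have measure at most $k^{-5}$. So $S$ contains admissible sets $X$, and (6) gives $2m\ge kd$.

Put $\gamma=\sqrt{d/m}$. Since $\alpha(\Phi;X,y)\ge1$, we may assume $k\gamma\ge K$ for a large universal constant $K$. Then $k\ge K^2/2$.

Adding a constant vector to $\Phi$ changes neither the estimator nor the RIP. Subtract the sketch of one fixed uniform mixture on $k$ separated points. By (1)–(3), for every admissible $X$,
$$\|\Phi\|\le\sqrt3\ \text{ on }B_R,\qquad\|\mathcal A\bar\tau\|\le4/\sqrt k. \tag{7}$$

**Step 2: a nearby outlier leaves a large residual.** Let $V_x$ be the span of $\Phi(x)$ and its $d$ partial derivatives. Let $r(x,y)$ be the component of $\Phi(y)$ orthogonal to $V_x$.

Fix $x$, and consider a $1$-separated set of points $y\in S$ with $\|r(x,y)\|\le0.1$. By (2), the projections of their images onto $V_x$ are $0.4$-separated. They lie in a ball of radius $\sqrt3$, so there are at most $10^{d+1}\le1000^{d-1}$ of them. Hence $\{y\in S:\|r(x,y)\|\le0.1\}$ is covered by $1000^{d-1}$ unit balls centered on $S$.

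Let $T=8000$, which is at most $R_0$ by the assumption on $R$. Draw $x$ uniformly on $S$, and $y$ uniformly in the cap of radius $T$ around $x$. By ($*$), $\|r(x,y)\|>0.1$ with probability at least $1/2$. Thus $\mathbb E\|r\|^2\ge1/200$.

**Step 3: the residual correlates with gradients.** Let $\Delta=\Phi(y)-\Phi(x)$ and $\Sigma=\mathbb E\,\Delta\Delta^{\top}$. We have $\langle r,\Delta\rangle=\|r\|^2$ and $\mathbb E\langle\Delta,\Sigma^+\Delta\rangle=\operatorname{rank}\Sigma\le2m$. Since $\Delta$ lies in the range of $\Sigma$ almost surely, Cauchy–Schwarz gives
$$200^{-2}\le(\mathbb E\langle r,\Delta\rangle)^2\le2m\,\mathbb E\langle r,\Sigma r\rangle .$$

For a fixed vector $r$, let $g=\langle r,\Phi\rangle$. Integrate $\nabla g$ along the geodesic from $x$ to $y$. Its length is at most $T$ and is independent of its initial unit tangent vector. The geodesic flow preserves the uniform law on unit tangent vectors. Therefore, with $z$ uniform on $S$,
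$$\langle r,\Sigma r\rangle=\mathbb E\,(g(y)-g(x))^2\le\frac{T^2}{d-1}\,\mathbb E_z|\nabla g(z)|^2 .$$

We can thus fix $x_1,y\in S$ with $|y-x_1|\le T$ such that, for $r=r(x_1,y)$,
$$\mathbb E_z|\nabla g(z)|^2\ge4b^2,\qquad b:=\frac{\gamma}{800\,T}.$$
By construction, $g(x_1)=0$ and $\nabla g(x_1)=0$.

**Step 4: placing the clusters.** Both $|g|$ and $|\nabla g|$ are at most $3$. Hence the set $\{|\nabla g|\ge b\}$ has measure at least $b^2/3$. Partition it according to the value of $(g,|\nabla g|)$, using squares of side $b/1000$. One part has measure at least $cb^4$, which is at least $k^{-4}$ when $K$ is large.

Balls of radius $4\varepsilon$ have measure at most $k^{-5}$. We can therefore choose $x_2,\dots,x_k\ne y$ successively in this part so that $X$ is $4\varepsilon$-separated. Let $g_0$ be the average of $g(x_2),\dots,g(x_k)$. For some $b_1\ge b$ and all $j\ge2$,
$$b_1\le|\nabla g(x_j)|\le2b_1,\qquad|g(x_j)-g_0|\le b/1000 . \tag{8}$$
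By (7), $|g_0|=\frac k{k-1}|\langle r,\mathcal A\bar\tau\rangle|\le14/\sqrt k$.

**Step 5: the centers must move.** Write $\Phi(y)-\Phi(x_1)=r+J\sigma_1$, where $\sigma_1$ is supported on the first block and $\|J\sigma_1\|\le\sqrt3$. Let $t$ be its $u_1$-coordinate. Subtracting $t/k$ from every $u_j$ gives a balanced vector $\sigma_1'$ with $|\sigma_1'|^2\ge|\sigma_1|^2/2$. By (6) and (7),
$$|\sigma_1|/4\le\|J\sigma_1'\|\le\sqrt3+4|\sigma_1|/\sqrt k .$$
As $k$ is large, $|\sigma_1|\le14$. Thus
$$\Phi(y)-\Phi(x_1)=J\sigma_1'+r+e,\qquad e=t\,\mathcal A\bar\tau,\qquad\|e\|\le56/\sqrt k .$$

Put $\sigma=\sigma^\star-\sigma_1'=(u_j,v_j)_j$ and $M=\|J\sigma\|$. Then $v_j=v_j^\star$ for $j\ge2$, and $J\sigma$ is the orthogonal projection of $r+e$ onto the image of the balanced vectors.

The balanced vector $\sigma_0=(0,\nabla g(x_j))_j$ satisfies $\langle r,J\sigma_0\rangle=|\sigma_0|^2$. Since $kb$ is large, (6) and (8) give
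$$M\ge\sqrt{8/21}\,|\sigma_0|-\|e\|\ge b_1\sqrt k/2 . \tag{9}$$

In the other direction, we use $\sum u_j=0$ and $|\sigma|\le3M$:
$$\begin{aligned}M^2&=\sum_ju_j(g(x_j)-g_0)+\sum_{j\ge2}v_j\cdot\nabla g(x_j)+\langle e,J\sigma\rangle\\&\le M\Big(\frac{98}{\sqrt k}+\frac{3b\sqrt k}{1000}\Big)+2b_1\sum_{j\ge2}|v_j| .\end{aligned}$$
By (9), the first term is at most $M^2/2$ when $K$ is large. Therefore
$$\sum_{j\ge2}|v_j^\star|\ge\frac{M^2}{4b_1}\ge\frac{kb}{16}.$$
Lemma 4.1 gives $\alpha(\Phi;X,y)\ge kb/(16T)$. ∎

## 5 Lower bound for arbitrary feature maps

We prove Theorem 3.5. The guarantee itself will supply the conditioning that the RIP supplied above. We use the following result.

**Theorem 5.1** (Alon, 2009). *Let a real $N\times N$ matrix have unit diagonal and off-diagonal entries of absolute value at most $\theta$, where $N^{-1/2}\le\theta<1/4$. Then its rank is at least $c\log N/(\theta^2\log(1/\theta))$.*

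Index $W$ by $1,\dots,N$ and write $\phi_i$ for the feature vectors. Put $a=2^p\alpha$. For $\pi$ and $h$ on $W$, the risk lies between $D^p$ and $(2D)^p$ times the *uncovered mass* $\pi(W\setminus h)$. So every estimate leaves uncovered at most $a$ times the least mass possible in its class.

**Step 1: distances to affine hulls are comparable.** Let $B\subset W$ with $1\le|B|\le k-1$. Let $\psi_i$ be $\phi_i$ minus its projection onto the affine hull of $\{\phi_l:l\in B\}$. We claim that
$$0<\|\psi_i\|\le a\|\psi_j\|\qquad\text{for all }i,j\notin B. \tag{10}$$

It suffices to rule out $\|\psi_i\|\ge b\|\psi_j\|$ for $i\ne j$ and $b>a$. Suppose that this inequality holds. Let $\pi$ put mass $\eta$ on $i$, mass $b\eta$ on $j$, and the rest uniformly on $B$. Use the class $\mathcal H(B\cup\{i,j\},|B|+1)$.

For small $\eta$, the guarantee forces every estimate to contain $B$. So one of $B\cup\{i\}$ and $B\cup\{j\}$ is an estimate. The weights on $B$ can be adjusted freely by $O(\eta)$. With $z=\psi_i+b\psi_j$, the two proxies therefore equal
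$$\eta\operatorname{dist}(z,\mathbb R_+\psi_i)\qquad\text{and}\qquad\eta\operatorname{dist}(z,\mathbb R_+\psi_j).$$
The first is no larger than the second. This is clear if $\psi_j=0$. Otherwise it holds because the diagonal of a parallelogram makes the smaller angle with the longer side.

Hence $B\cup\{i\}$ is an estimate. It leaves mass $b\eta$ uncovered, while mass $\eta$ is possible. This contradiction proves (10).

**Step 2: an extremal residual.** Let $q=\lfloor(k-1)/2\rfloor$. The assumption on $\alpha$ ensures $q\ge64a^3$.

Fix $y\in W$. Call $x\in\mathbb R^N$ *admissible* if $\sum x_l=1$, $x_y=0$, and $x$ has at most $q$ positive and at most $q$ negative entries. Choose an admissible $x$ minimizing the norm of
$$r=\phi_y-\sum_lx_l\phi_l .$$
The minimum exists because the admissible set is a finite union of polyhedra.

Let $S=\operatorname{supp}x$. By (10), $r\ne0$. By optimality, $\sum x_l\phi_l$ is the projection of $\phi_y$ onto the affine hull of $\{\phi_l:l\in S\}$. Thus
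$$g_y(l)=1+\langle r,\phi_l-\phi_y\rangle/\|r\|^2$$
equals $1$ at $y$ and vanishes on $S$.

Write $x=x^+-x^-$ and $M=\|x^+\|_1=1+\|x^-\|_1$. Consider $\pi=(\delta_y+x^-)/M$ and the class $\mathcal H(W\setminus\{y\},q)$. For any competing mixture $\tau$, the vector $M\tau-x^-$ is admissible. So $x^+/M$ is a best fit, and $\operatorname{supp}x^+$ is an estimate.

This estimate leaves all the mass of $\pi$ uncovered. A hypothesis containing $\operatorname{supp}x^-$ leaves only $1/M$. Hence
$$\|x^-\|_1\le\|x^+\|_1\le a. \tag{11}$$

**Step 3: exchanging one atom.** We show that $|g_y(j)|\le8a^3/q$ for every $j\notin S\cup\{y\}$.

Let $t=\pm a/q$ have the sign of $g_y(j)$. If $x$ has $q$ entries of this sign, (11) provides one of them, $x_i$, with $|x_i|\le a/q$. If it has fewer, omit the index $i$ from what follows.

Consider vectors $x'$ supported in $S\cup\{j\}$ with
$$\sum_l x'_l=1,\qquad x'_j=t,\qquad x'_i=0,\qquad x_lx'_l\ge0\ \ (l\in S).$$
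Such vectors exist, since $x$ has a positive entry other than $x_i$, and all of them are admissible. Choose one minimizing the norm of $w=\sum(x'_l-x_l)\phi_l$. The set $B=S\cap\operatorname{supp}x'$ is nonempty because $|t|<1$. Define $\psi_l$ relative to this $B$.

The optimality conditions give a constant $\lambda$ such that $F(l)=\langle w,\phi_l\rangle-\lambda$ vanishes on $B$, and $x_lF(l)\ge0$ on $S\setminus(B\cup\{i\})$. In particular $F(l)=\langle w,\psi_l\rangle$. By (10),
$$\|w\|^2=\sum_l(x'_l-x_l)F(l)\le tF(j)-x_iF(i)\le\frac{2a^2}q\|w\|\,\|\psi_y\| .$$

The component of $r-w$ orthogonal to the directions of the affine hull of $\{\phi_l:l\in B\}$ is $\psi_y-t\psi_j$. Hence
$$\|\psi_y\|\le\|r\|+\|w\|+|t|\,\|\psi_j\|\le\|r\|+\frac{3a^2}q\|\psi_y\| .$$
It follows that $\|\psi_y\|\le2\|r\|$ and $\|w\|\le4a^2\|r\|/q$.

Since $x'$ is admissible, $\|r-w\|\ge\|r\|$. Therefore
$$2t\,g_y(j)\|r\|^2=2\langle r,w\rangle\le\|w\|^2\le16a^4\|r\|^2/q^2,$$
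which is the claimed bound.

**Step 4: rank.** Each $g_y$ is an affine function of the feature vector, so the matrix $(g_y(j))_{y,j}$ has rank at most $2m+1$. Apply Theorem 5.1 with $\theta=8a^3/q\in[1/k,1/8]$. ∎

## 6 Establishing the upper bound

We prove Theorem 3.1. Comparing the fitted mixture with the reference mixture gives an $\ell^2$ bound on its dipoles, and passing to $\ell^1$ then loses $\sqrt k$. We instead compare it with a mixture that keeps those changes which the data justify locally.

**Step 1: decomposition into dipoles.** Put $\rho=\mathcal R_p(\pi,h)$. Let $\pi^\star=\sum_{x\in X}w_x\delta_x$, with all $w_x>0$, be the image of $\pi$ under the nearest-center map of $h$. Put $\mu=\pi-\pi^\star$. Let $\hat\tau$ be the fitted mixture, with support $\hat X\subseteq\hat h$.

Pair $x\in X$ with $z\in\hat X$ when $|x-z|<\varepsilon$. Each point has at most one partner. Call the unpaired points of $X$ *lost*, and those of $\hat X$ *stray*.

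This writes $\hat\tau-\pi^\star=\sum_l\nu_l$ as a sum of at most $2k$ pairwise separated dipoles, indexed by the points of $X$ and the stray points. Let $n_l=\|\nu_l\|_\kappa$, and let $I_l$ be the segment or point carrying $\nu_l$. By (4),
$$w_x\min(1,\operatorname{dist}(x,\hat X))\le2n_x\qquad(x\in X). \tag{12}$$

**Step 2: local influence of the data.** Apply Taylor's formula on the segment from each data point to its center. For $p=2$, the linear terms integrate to zero by the assumption on $h$. We obtain a positive measure $\theta$ on $B_R$, of mass at most $\rho$, such that
$$\Big|\int F\,d\mu\Big|\le\int\|\nabla^pF\|\,d\theta\qquad(F\in C^p). \tag{13}$$

Derivatives of $\kappa$ of order at most three are bounded by $Ce^{-|x-y|^2/4}$. By (5) and (13), every dipole $\nu$ on the endpoints of $I_l$ satisfies
$$|\kappa(\mu,\nu)|\le\beta_l\|\nu\|_\kappa,\qquad\beta_l:=C\int e^{-\operatorname{dist}(z,I_l)^2/4}\,d\theta(z).$$
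Any point is at distance less than $\varepsilon$ from at most two of the $I_l$, one indexed by $X$ and one stray. Since $e^{-\varepsilon^2/4}=(ek)^{-4}$, we get $\sum_l\beta_l\le C\rho$.

**Step 3: a competitor.** Fix a matching of maximum size between stray and lost points. A stray point $z$ has at most two *parents* in $X$: its match, and the point of $X$ at distance less than $2\varepsilon$ from it, when these exist. For $x\in X$ put
$$b_x=\beta_x+\sum_{z:\ x\text{ is a parent of }z}\beta_z .$$
Define a set $K$ of *kept* indices as follows.

- Keep $x\in X$ if $n_x\le64b_x$.
- Keep a stray point $z$ if $n_z\le64\beta_z$ and all its parents are kept.

Put $\Delta_0=\sum_{l\in K}\nu_l$, $\Delta_1=\sum_{l\notin K}\nu_l$ and $M^2=\sum_{l\notin K}n_l^2$. Then
$$\sum_{l\in K}n_l\le C\rho,\qquad\sum_{l\notin K}\beta_l^2\le(M/64)^2 . \tag{14}$$
For the second bound, note that a discarded stray point either has $\beta_z<n_z/64$, or contributes to $b_x<n_x/64$ for a discarded parent $x$.

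Consider the nonnegative measure $\tau_1=\pi^\star+\Delta_0$. Its atoms are the discarded points of $X$, the partners of kept points of $X$, and the kept stray points. They lie in $Z$ and in distinct $I_l$. They are $2\varepsilon$-separated, because a kept stray point has its nearby parent kept. There are at most $\max(|X|,|\hat X|)\le q$ of them, because a kept stray point also has its match kept.

The mass of $\tau_1$ is $1+t$, where $|t|\le C\rho$ by (14). If $\tau_1=0$, all of $X$ is kept, and (17) below follows from (12) and (14). Otherwise we restore unit mass.

- If $t\ge0$, remove $\min(\tau_1(\{z\}),\lambda)$ from each atom $z$, for the appropriate $\lambda\ge0$.
- If $t<0$, add the same appropriate amount $\lambda$ to each atom.

This gives a mixture $\tau_0$ allowed in the fit. In both cases the atoms of $\chi=\tau_1-\tau_0$ have absolute masses at most $\lambda$, summing to $|t|$, and
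$$\sum_{x\in X\setminus K}\min(w_x,\lambda)\le|t| . \tag{15}$$
By (3), $\|\chi\|_\kappa^2\le C\lambda\rho$.

**Step 4: comparison.** Let $E=\hat\tau-\tau_0=\Delta_1+\chi$. Optimality of $\hat\tau$ gives $\|\mathcal AE\|^2\le2\hat\kappa(\pi-\tau_0,E)$. With (1) and (3), this yields
$$\tfrac18M^2-C\lambda\rho\le\|E\|_\kappa^2\le4\,\hat\kappa(\mu-\Delta_0+\chi,\ \Delta_1+\chi). \tag{16}$$

By (5), (13) and (14), replacing $\hat\kappa$ by $\kappa$ on the right changes it by at most $C\gamma_p\,\rho\,(\sqrt k\,M+\rho)$. For the remaining terms, Step 2, (3) and (14) give
$$|\kappa(\mu,\Delta_1)|\le M^2/64,\qquad|\kappa(\Delta_0,\Delta_1)|\le C\rho M/\sqrt k,$$
$$|\kappa(\chi,\Delta_1)|\le C\sqrt{\lambda\rho}\,M,\qquad|\kappa(\mu-\Delta_0+\chi,\chi)|\le C\lambda\rho .$$
With $\gamma'=\gamma_p+1/k$, inequality (16) becomes
$$\tfrac1{16}M^2\le C\big(\lambda\rho+\sqrt{\lambda\rho}\,M+\gamma'\rho\sqrt k\,M+\gamma'\rho^2\big).$$
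Since $\gamma'\le k\gamma'^2$, we conclude that $M\le C(\sqrt{\lambda\rho}+\sqrt k\,\gamma'\rho)$.

**Step 5: bounding the risk.** We sum the left side of (12) over three groups of points of $X$.

- The kept points contribute at most $C\rho$, by (14).
- The discarded points with $w_x\le\lambda$ contribute at most $|t|$, by (15).
- The number $n$ of remaining points satisfies $n\le k$ and $n\lambda\le|t|$. They contribute at most $2\sqrt n\,M\le C(1+k\gamma')\rho$.

Altogether,
$$\sum_{x\in X}w_x\min(1,\operatorname{dist}(x,\hat X))\le C(1+k\gamma_p)\rho . \tag{17}$$
All these distances are at most $2R$, and
$$\mathcal R_p(\pi,\hat h)\le2^{p-1}\Big(\rho+\sum_xw_x\operatorname{dist}(x,\hat X)^p\Big).$$
This proves the main bound.

For the last assertion, take $p=1$. Comparison with $\pi^\star$ and (2) give $\|\mathcal A(\hat\tau-\pi^\star)\|\le2\sqrt{3/2}\,\rho$. By (1) and (3), every $n_x$ is at most $7\rho$. If all $w_x>14\rho$, then (12) shows that all the distances in (17) are less than $1$, so no factor $R$ arises. ∎

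## 7 Conclusion and perspectives

The sketch size $k^2d$ has a meaning independent of any proof of the RIP. Up to logarithms, it is the size at which least-squares moment fitting stops losing a power of $k$ in the $k$-medians risk.

**Sharper bounds without the RIP?** We do not know whether $\alpha^6$ in Theorem 3.5 can be replaced by $\alpha^2$. That theorem also uses the freedom to constrain the centers. For $k$-means over the single class $\mathcal H$, we prove no lower bound of order $k^2d$, so our results do not conflict with the $k$-means experiments of Keriven et al. (2017).

**Other decoders?** Our results concern exact minimizers that use as many centers as the reference solution. It would be useful to know whether fitting $2k$ Diracs and then reducing them to $k$ centers avoids the lower bounds.

## Appendix A. Proof of Theorem 3.4

Put $\gamma=\sqrt{d/m}$. As before, we may assume that $k\gamma$ exceeds a large constant. Then $k$ is large too. Write $\mathbb E_{\mathcal N}$ for the expectation over a standard Gaussian $\omega$.

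**The Gram matrix.** The matrix $J^\top J$ is an average of $m$ independent positive semidefinite matrices, each of norm at most $\varrho(\omega)k(1+|\omega|^2)\le6kd$. Its mean is $I+O(k^{-10})$, by the separation of $X$.

For $0<\theta\le1$, the matrix Bernstein inequality (Tropp, 2012) bounds the probability of a deviation larger than $\theta/2$ by $2k(d+1)e^{-c\theta^2m/(kd)}$. For a small constant $\theta$ fixed below, we thus have $\|J^\top J-I\|\le\theta$ with probability at least $0.99$.

**The residual.** Let $n=y-x_1$, and define
$$r=\Phi(y)-e^{-1/2}\big(\Phi(x_1)+\nabla\Phi(x_1)n\big),\qquad g=\langle r,\Phi\rangle,\qquad\xi=J^\top r=(g(x_j),\nabla g(x_j))_j .$$
The function $\mathbb Eg$ and its gradient vanish at $x_1$, and are $O(k^{-10})$ at the other $x_j$.

Put $f(t)=e^{\mathrm it}-e^{-1/2}(1+\mathrm it)$. Then $\partial_ig(x_j)$ is the average of $m$ independent copies of $\varrho(\omega)U$, where
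$$U=\operatorname{Re}\big[\,\overline{f(\omega\cdot n)}\;\mathrm i\,\omega_i\,e^{\mathrm i\,\omega\cdot(x_j-x_1)}\big]$$
and $\omega_i$ is the $i$th coordinate of $\omega$. The same formula without $\mathrm i\,\omega_i$ gives $g(x_j)$. All these variables have bounded third moments. By Markov's inequality, $|\xi|\le C\sqrt k\,\gamma$ with probability at least $0.99$.

For $j\ge2$,
$$\mathbb E_{\mathcal N}U^2=\tfrac12\mathbb E_{\mathcal N}\big[|f(\omega\cdot n)|^2\omega_i^2\big]+O(k^{-10})\ge c .$$
Here the main term is a positive continuous function of $n_i\in[-1,1]$. The error consists of derivatives of $\kappa$ at distance at least $8\varepsilon-2$. By Cauchy–Schwarz,
$$\mathbb E(\varrho U)^2=\mathbb E_{\mathcal N}[\varrho U^2]\ge\frac{(\mathbb E_{\mathcal N}U^2)^2}{\mathbb E_{\mathcal N}[U^2/\varrho]}\ge c .$$

The Berry–Esseen theorem now gives a constant $c_1>0$ with $\mathbb P(|\partial_ig(x_j)|\le c_1/\sqrt m)\le0.01$. With probability at least $0.98$, at least half of these $(k-1)d$ coordinates exceed $c_1/\sqrt m$ in absolute value. In that case
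$$\sum_{j\ge2}|\nabla g(x_j)|\ge d^{-1/2}\sum_{j\ge2,\ i}|\partial_ig(x_j)|\ge c_1k\gamma/4 .$$

**The displacements.** Assume that all three events hold. Except in its first block, $\sigma^\star$ coincides with the minimizer $\sigma$ of $\|J\sigma\|^2-2\langle\xi,\sigma\rangle$ subject to $\sum u_j=1-e^{-1/2}$. Comparison with the feasible vector having equal $u_j$ and $v=0$ gives
$$|\sigma|\le C(|\xi|+k^{-1/2})\le C\sqrt k\,\gamma .$$
The $v_j$ are unconstrained, so the $v_j$-block of $J^\top J\sigma$ equals $\nabla g(x_j)$. Therefore
$$\sum_{j\ge2}|v_j^\star|\ge\sum_{j\ge2}|\nabla g(x_j)|-\sqrt k\,\theta\,|\sigma|\ge(c_1/4-C\theta)\,k\gamma .$$
Choose $\theta$ small and apply Lemma 4.1. ∎

## Appendix B. Proof of Proposition 3.2

**Part 1.** We use the standard net argument for random features (Rahimi and Recht, 2007). A derivative of $\hat\kappa$ of order $j\le p+1$, at a fixed $z=x-y$ and in fixed unit directions, is an average of $m$ independent copies of a variable $Y$. Its mean is the corresponding derivative of $\kappa$. Since $\varrho\le6$, we have $\|Y\|_{L^r}\le Cr^{(p+1)/2}$ for all $r\ge1$.

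Under this moment bound, the average deviates from its mean by at most $C(\sqrt{t/m}+t^{(p+1)/2}/m)$ with probability at least $1-2e^{-t}$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1).

Take a union bound, with $t=CL$, over a $1/6$-net of the sphere for each direction and a $1/(kd^2)$-net of $B_{2R}$ for $z$. Passing to all directions costs a factor $2$. Since $\varrho(\omega)|\omega|^{j+1}\le6d^2$ for $j\le3$, passing to all $z$ adds at most $C/k$.

**Part 2.** We follow the two-stage construction of Puy et al. (2017). By Theorem 3.1 of [GBKT] and Part 1, there is a Fourier sketch $\Phi_0$, of some large size, with RIP constants $1\pm1/10$ and $\gamma_1\le C/k$. Let $\mathcal A_0$ be its sketching operator. Put $\Phi=G\Phi_0$, where $G$ has $2m$ rows and independent $\mathcal N(0,1/(2m))$ entries.

The matrix deviation inequality and Dudley's bound (Vershynin, 2018, Chapters 8 and 9) give the following. Let $T$ lie in a centered ball of constant radius and have covering numbers at most $(A/u)^n$ at all scales $u\le1$, with $A\ge e$. Then, with probability at least $0.9$,
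$$\sup_{v\in T}\big|\|Gv\|-\|v\|\big|\le C\sqrt{n\log A/m}. \tag{18}$$

First let $T$ consist of the vectors $\mathcal A_0(\tau-\tau')/\|\tau-\tau'\|_\kappa$, with $\tau\neq\tau'$ as in (1). Pair atoms at distance less than $\varepsilon$ and apply (3) and (4). Each such vector is then a sum of at most $2k$ terms
$$u\,\Phi_0(x)+v\int_0^1\nabla\Phi_0(x+\theta te)\,e\;d\theta,$$
with $x\in B_R$, $|e|=1$, and $|u|,|v|,t\le C\varepsilon$. The first two derivatives of $\Phi_0$ are bounded by $Cd$. So (18) applies with $n=Ckd$ and $A=(kdR)^C$. This gives the RIP when $m\ge CkL$.

Next let $T$ consist of the sums and differences of two vectors of the form $\Phi_0(x)$ or $\nabla\Phi_0(x)e$, with $x\in B_R$ and $|e|=1$. These vectors have bounded norm, and (18) applies with $n=Cd$. By polarization, $G$ changes their inner products by at most $C\sqrt{L/m}$. This gives the bound on $\gamma_1$. Both events hold together with positive probability. ∎
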